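# The Price of Finitely Many Differential Privacy Constraints under Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss incurred by describing a mechanism through $n$ differential privacy (DP) constraints, and then composing these constraints exactly, is determined. Fix a total budget $(\varepsilon_0,\delta_0)$ with $0<\delta_0<1$, and consider mechanisms that can be run $k$ times within it. For fixed $n$, the best $n$ constraints that such a mechanism satisfies certify $\Theta(k^{2n/(2n+1)})$ runs in the worst case. If $k\to\infty$ and $\ln k/(2n)\to r<\infty$, the worst-case certified fraction of runs tends to $r/\sinh r$. For the Gaussian mechanism and fixed $n$, the fraction is asymptotic to the reciprocal of the $n$-fold iterated logarithm of $k$. It is also shown that relative errors in privacy profiles do not accumulate with the number of composed mechanisms. Lastly, composing the best $n$-constraint lower and upper bounds of a trade-off function is shown to have worst-case error $\Theta(\min\{1,(\ln(2k)/n)^2\})$, measured in Bayes error probability. Trade-off functions are symmetric throughout.

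## I. Introduction

This paper determines how many $(\varepsilon,\delta)$ guarantees one must know about a mechanism in order to account for its repeated use. The proofs take the hypothesis testing view of privacy, and rest on the representation of privacy guarantees as mixtures used by Cadir, Najib and Shkel [1], [2].

### A. Differential Privacy and $f$-DP

**Definition 1** (Differential privacy [3], [4]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if, for all neighboring databases $D_0,D_1$ and all events $\mathcal S$,
$$\mathbb P[M(D_0)\in\mathcal S]\le e^\varepsilon\,\mathbb P[M(D_1)\in\mathcal S]+\delta .$$

A mechanism satisfies a whole curve of such constraints. This curve is equivalent to its trade-off function $f$ in the sense of $f$-DP [5]. A finite list of constraints is easier to state and to verify, but it discards information, and composition can magnify the loss.

### B. Composition Theorems

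Kairouz et al. [6] compose one constraint exactly, and Murtagh and Vadhan [7] let that constraint vary between mechanisms. Ghazi and Issa [8] add a total variation constraint. Cadir et al. treat two arbitrary constraints in [1] and $n$ constraints in [2]. They approximate $f$-DP composition by bounding $f$ on both sides with $n$ constraints and composing the bounds. In the examples of [2], the resulting error grows little with the number $k$ of mechanisms. The triangle inequality gives only $O(k/n^2)$ for the distance used below.

Each of these composition theorems is tight for the constraints that it is given. This leaves open how far the answer is from the truth about the mechanism, even when the constraints are chosen optimally. The moments accountant [9] shows that a single constraint can be lossy.

Numerical accountants [10], [11] discretize the privacy loss on grids whose size is linear in the inverse accuracy. Doroshenko et al. [12] give the best pessimistic discretization on a given grid. The same operation is known as channel upgrading [13], and its worst-case cost in mutual information for one channel use has order $n^{-2}$ [14].

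The closest results concern the optimistic direction. Pensia et al. [15], building on [16], show that quantizing each observation to $n$ levels can multiply a testing sample complexity $k$ by order $1+(\ln k)/n$, and by no more. A privacy guarantee requires the pessimistic direction, where the loss turns out to be polynomial in $k$.

### C. Our Contributions

Theorem 2 finds how many runs $n$ valid constraints certify within a fixed budget, in the worst case over mechanisms that truly allow $k$ runs. It gives the order for all $n$ and $k$, and the exact limit when $n$ is at least of order $\ln k$. Theorem 4 treats the Gaussian mechanism and its subsampled version.

| Constraints used | Certified runs, worst case |
|---|---|
| one, as in [6] | $\Theta(k^{2/3})$ |
| one and total variation, as in [8] | $\Theta(k^{3/4})$ |
| two, as in [1] | $\Theta(k^{4/5})$ |
| a fixed number $n$, as in [2] | $\Theta(k^{2n/(2n+1)})$ |
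| $n\sim\ln k/(2r)$ | $(1+o(1))\,k\,r/\sinh r$ |

Theorem 1 is a stability theorem for heterogeneous composition. Suppose that the privacy profile of every mechanism grows by a factor of at most $\lambda\ge1$. Then a composed guarantee $(\varepsilon,\delta)$ degrades to no worse than $(\lambda\varepsilon,\lambda e^{(\lambda-1)\varepsilon}\delta)$, whatever the number of mechanisms.

Theorem 3 uses this to find the optimal worst-case accuracy of the approximation method of [1], [2]. For small $\eta$, order $\ln(2k)/\sqrt\eta$ constraints are necessary and sufficient for accuracy $\eta$ in Bayes error probability.

Section II sets up the mixture representation, and Section III contains the composition theorems. Section IV treats approximation and the Gaussian examples, and Section V concludes. Deferred proofs are in the Appendix.

## II. Preliminaries

### A. Hypothesis Testing and $f$-DP

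The trade-off function $f=f(P,Q)$ gives the least type II error at each type I error when testing $P$ against $Q$. All trade-off functions below are symmetric, meaning $f(P,Q)=f(Q,P)$. This loses nothing when the neighboring relation is symmetric [5]. The *privacy profile* of $f$ is
$$\delta_f(\varepsilon)=\sup_{\mathcal S}\,\big[P(\mathcal S)-e^\varepsilon Q(\mathcal S)\big]=\mathbb E_P(1-e^{\varepsilon-L})_+,\qquad \varepsilon\ge0,$$
where $L=\ln(dP/dQ)$ is the privacy loss. The profile is $1$-Lipschitz in $\varepsilon$.

Let $f_{\varepsilon,\delta}$ be the trade-off function of $(\varepsilon,\delta)$-DP. We use the following facts from [5].

- $f\ge g$ if and only if $\delta_f\le\delta_g$. Also, $f\ge f_{\varepsilon,\delta}$ if and only if $\delta_f(\varepsilon)\le\delta$.
- The product $f(P,Q)\otimes f(P',Q')=f(P\times P',Q\times Q')$ is well defined and monotone in each factor.
- The adaptive composition of $f_i$-DP mechanisms is $\bigotimes_i f_i$-DP, and this cannot be improved.

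**Definition 2.** An *$n$-DP function* is a maximum of at most $n$ functions $f_{\varepsilon_j,\delta_j}$. An *$n$-certificate* for $f$ is an $n$-DP function $g\le f$.

Thus an $n$-certificate is a list of $n$ constraints implied by $f$-DP, and $g^{\otimes k}$ is the exact composition of that list.

### B. Distance Between Privacy Regions

We compare privacy regions through
$$d(f,g)=\sup_{\varepsilon\ge0}\frac{|\delta_f(\varepsilon)-\delta_g(\varepsilon)|}{1+e^\varepsilon}.$$
At prior odds $e^{\pm\varepsilon}$, the least error probability of a test is $(1-\delta_f(\varepsilon))/(1+e^\varepsilon)$. Hence $d$ is the largest difference in Bayes error probability over all priors. This is a standard distance between binary experiments [17], [18].

Observing an additional independent output only changes the prior. Therefore $d(f\otimes h,g\otimes h)\le d(f,g)$, and
$$d\Big(\bigotimes_i f_i,\bigotimes_i g_i\Big)\le\sum_i d(f_i,g_i).\tag{1}$$

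### C. Mixtures of Randomized Responses

Randomized response with *bias* $x\in[0,1]$ reports the true hypothesis with probability $(1+x)/2$. Given a random bias $X$, the corresponding mixture draws $X$ and releases it together with the response.

Given *nodes* $0\le a_1<\dots<a_n<a_{n+1}=1$, the *rounding* $Y$ of $X$ is defined as follows. If $X\le a_1$, then $Y=a_1$. Otherwise $Y$ is one of the two nodes adjacent to $X$, chosen so that $\mathbb E[Y\mid X]=X$. This is the operation of [12], [13].

The next lemma collects known facts, cf. [2], [19].

**Lemma 1.** Every $f$ is the trade-off function of a mixture whose bias $X_f$ is unique in law. With $a=\tanh(\varepsilon/2)$,
$$s_f(a):=\mathbb E(X_f-a)_+=(1-a)\,\delta_f(\varepsilon).\tag{2}$$
The function $f$ is $n$-DP if and only if $X_f$ takes at most $n$ values in $[0,1)$. Rounding $X_f$ to $n$ nodes in $[0,1)$ gives an $n$-certificate for $f$.

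The functions $s_f$ are exactly the convex, nonincreasing, $1$-Lipschitz functions on $[0,1]$ that vanish at $1$. Moreover, $d(f,g)=\frac12\|s_f-s_g\|_\infty$. We put
$$V(f)=\mathbb E X_f^2=2\int_0^1s_f(a)\,da .$$

Two estimates will be used repeatedly. If $g$ is the rounding of $f$, then $s_g$ has slope $-1$ on $[0,a_1]$ and interpolates $s_f$ linearly between the nodes. Hence
$$V(g)\le a_1^2+2\sum_{j=1}^n a_{j+1}\,s_f(a_j).\tag{3}$$
If $g\le f$ and $X_g$ takes no value in $(a,b)\subseteq[0,1]$, then $s_g$ is affine and nonnegative on $[a,b]$. Hence
$$V(g)\ge(b-a)\,s_f(a).\tag{4}$$

## III. Composition Theorems

### A. Stability of Heterogeneous Composition

We first bound the total contribution of the individual mechanisms to a composition. Bounds on the value of an additional observation have a long history in statistics [20].

**Lemma 2.** Let $F=\bigotimes_{i=1}^kf_i$ have privacy loss $L$, and let $F_{-i}$ omit the $i$-th factor. For all $\varepsilon\ge0$,
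$$\sum_{i=1}^k\big(\delta_F(\varepsilon)-\delta_{F_{-i}}(\varepsilon)\big)\le\delta_F(\varepsilon)+\varepsilon\,P(L>\varepsilon).$$

*Proof.* Both sides are averages over the released biases, so we may fix the biases $x_i$. If some $x_i=1$, then $\delta_F=1$ and at most one term on the left is nonzero, so the claim holds.

Otherwise let $w_i=2\operatorname{artanh}x_i$ and $S=\sum_i\xi_iw_i$, where the $\xi_i$ are independent uniform signs. Relative to uniform signs, $P$ and $Q$ have densities $\rho e^{S/2}$ and $\rho e^{-S/2}$, where $\rho=\prod_i1/\cosh(w_i/2)$. With $\phi(y)=2\sinh(y_+/2)$, this gives
$$\delta_F(\varepsilon)=\rho e^{\varepsilon/2}\,\mathbb E\,\phi(S-\varepsilon),$$
$$\delta_{F_{-i}}(\varepsilon)=\rho e^{\varepsilon/2}\cosh(w_i/2)\,\mathbb E\,\phi(S-\xi_iw_i-\varepsilon).$$

Let $\chi(y)=\phi(y)/y$ for $y>0$, and $\chi(y)=0$ otherwise. This function is nondecreasing. For all real $y$ and $w\ge0$,
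$$\frac{\phi(y+w)+\phi(y-w)}2-\cosh(w/2)\,\phi(y)=\frac{\phi(w-|y|)}2\le\frac w2\big(\chi(y+w)-\chi(y-w)\big).$$
The equality follows from the addition formula for $\sinh$. If $|y|\ge w$, the inequality holds because $\phi(w-|y|)=0$. If $|y|<w$, it holds because $\chi(y-w)=0$ and $w\chi(y+w)\ge(w-|y|)\chi(w-|y|)$.

Apply this with $y=S-\xi_iw_i-\varepsilon$ and $w=w_i$, and take expectations:
$$\delta_F(\varepsilon)-\delta_{F_{-i}}(\varepsilon)\le\rho e^{\varepsilon/2}\,\mathbb E[\xi_iw_i\,\chi(S-\varepsilon)].$$
The right sides sum to
$$\rho e^{\varepsilon/2}\,\mathbb E[S\chi(S-\varepsilon)]=\delta_F(\varepsilon)+\varepsilon\rho e^{\varepsilon/2}\,\mathbb E\,\chi(S-\varepsilon).$$
Since $\chi(y)\le e^{y/2}\mathbf 1\{y>0\}$, the last term is at most $\varepsilon P(L>\varepsilon)$. ∎

**Theorem 1.** Let $\lambda\ge1$, and suppose that $\delta_{g_i}\le\lambda\delta_{f_i}$ on $[0,\infty)$ for $i=1,\dots,k$. Put $F=\bigotimes_if_i$ and $G=\bigotimes_ig_i$. Then, for all $\varepsilon\ge0$,
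$$\delta_G(\lambda\varepsilon)\le\lambda e^{(\lambda-1)\varepsilon}\,\delta_F(\varepsilon),\tag{5}$$
$$\delta_G(\varepsilon)\le\delta_F(\varepsilon)+(\lambda-1)(1+2\varepsilon).\tag{6}$$

*Proof.* Let $g_i^p$ be the mixture that uses the bias $X_{g_i}$ with probability $p$, and the bias $0$ otherwise. Its profile is $p\,\delta_{g_i}$, so $g_i^{1/\lambda}\ge f_i$. Define
$$\pi(p,\varepsilon)=e^{-\varepsilon}\,\delta_{\bigotimes_ig_i^p}(\varepsilon)=\mathbb E_P(e^{-\varepsilon}-e^{-L})_+ .$$
This is a polynomial in $p$ whose coefficients are Lipschitz and right-differentiable in $\varepsilon$. Its right derivative in $\varepsilon$ is $\partial_\varepsilon^+\pi=-e^{-\varepsilon}P(L>\varepsilon)$.

The profile of the composition is affine in each of the $k$ mixing probabilities, and setting one of them to zero removes that mechanism. Thus $e^\varepsilon p\,\partial_p\pi$ is the left side of Lemma 2 for the factors $g_i^p$. The lemma gives
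$$p\,\partial_p\pi+\varepsilon\,\partial_\varepsilon^+\pi\le\pi .$$

Now fix $\varepsilon$ and put $\Psi(p)=\pi(p,p\lambda\varepsilon)$. This function is Lipschitz, and its right derivative satisfies $p\Psi'(p)\le\Psi(p)$. So $\Psi(p)/p$ is nonincreasing, and
$$e^{-\lambda\varepsilon}\delta_G(\lambda\varepsilon)=\Psi(1)\le\lambda\Psi(1/\lambda)\le\lambda e^{-\varepsilon}\delta_F(\varepsilon).$$
This is (5). It implies
$$\delta_F(\varepsilon)\ge e^{-(\lambda-1)(1+\varepsilon)}\delta_G(\lambda\varepsilon)\ge\delta_G(\lambda\varepsilon)-(\lambda-1)(1+\varepsilon).$$
Since $\delta_G(\lambda\varepsilon)\ge\delta_G(\varepsilon)-(\lambda-1)\varepsilon$, we obtain (6). ∎

At $\varepsilon=0$, the theorem says that the total variation distance of the composition grows by at most the factor $\lambda$. This factor is already attained when $k=1$.

### B. Composition Theorem for $n$ Valid Constraints

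**Assumption 1.** A total budget $(\varepsilon_0,\delta_0)$ is fixed, with $\varepsilon_0\ge0$ and $0<\delta_0<1$. The symbol $\asymp$ denotes equality up to factors that depend only on this budget.

**Definition 3.** The true and certified numbers of runs of $f$ are
$$K(f)=\sup\{k\ge0:\delta_{f^{\otimes k}}(\varepsilon_0)\le\delta_0\},$$
$$K_n(f)=\sup\{K(g):g\text{ is an }n\text{-certificate for }f\}.$$
The worst-case certified number is $\kappa_n(k)=\min\{K_n(f):K(f)\ge k\}$.

The constraints in $K_n(f)$ may be tailored to both the mechanism and the budget. They are composed exactly, so no argument that uses only $n$ constraints of the mechanism can certify more runs.

**Lemma 3.** If $kV(f)\le\delta_0^2/2$, then $K(f)\ge k$. If $K(f)\ge k$, then $kV(f)\le\varepsilon_0-2\ln(1-\delta_0)$.

This is the usual Hellinger estimate for the sample complexity of testing. It is proved, together with Lemma 1, in Appendix A.

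**Theorem 2.** Under Assumption 1, the following hold.

(a) For all $n,k\ge1$,
$$1+\kappa_n(k)\asymp k^{\frac{2n}{2n+1}}\,\min\Big\{n,\;1+\frac{\ln k}n\Big\}.$$

(b) If $k\to\infty$ and $\ln k/(2n)\to r\in[0,\infty)$, then
$$\frac{\kappa_n(k)}k\longrightarrow\frac r{\sinh r},$$
where the right side is $1$ at $r=0$.

*Proof outline.* By Lemma 3, the task is to keep $V(g)$ small. For achievability, we round $X_f$ to a randomly shifted geometric grid. A grid of ratio $e^r$ multiplies the second moment by $\sinh r/r$ on average. For the converse, we take $s_f$ to be a hyperbola, for which no other grid does better.

This is a hyperbolic version of Sás's argument that ellipses are the hardest convex sets to approximate by inscribed polygons [21]. Part (a) is proved in Appendix B, and part (b) in Appendices C and D.

**Remark 1.** If $n$ is fixed and one of the $n$ constraints must have $\varepsilon=0$, the order becomes $k^{(2n-1)/(2n)}$. See Appendix B. The setting of [8] is the case $n=2$.

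## IV. Approximating $f$-DP Composition

### A. Approximation from Below and Above

Theorem 1 indicates that $f$ should be approximated in the relative error of its profile. The next proposition does this with the classical chord-and-tangent construction [22]. Its proof is in Appendix E.

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $\eta,\beta\in(0,1]$ and $n\ge C_0\ln(2/\beta)/\sqrt\eta$. Every $f$ has $n$-DP bounds $f^-\le f\le f^+$ such that
$$s_{f^-}\le(1+\eta)\,s_{f^+}+\eta\beta .$$

### B. The Error after Composition

**Theorem 3.** (a) Let $f_1,\dots,f_k$ be arbitrary. Take $f_i^\pm$ from Proposition 1, and put $F^\pm=\bigotimes_if_i^\pm$. Then $F^-\le\bigotimes_if_i\le F^+$ and, for all $\varepsilon\ge0$,
$$\delta_{F^-}\big((1+\eta)\varepsilon\big)\le(1+\eta)e^{\eta\varepsilon}\,\delta_{F^+}(\varepsilon)+k\eta\beta\,e^{(1+\eta)\varepsilon}.$$
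Moreover, $d(F^-,F^+)\le\eta\,(1+k\beta/2)$.

(b) There are absolute constants $c,C>0$ such that, for all $n,k\ge1$,
$$c\min\Big\{1,\frac{\ln^2(2k)}{n^2}\Big\}\le\sup_f\,\inf_{f^-\le f\le f^+}d\big((f^-)^{\otimes k},(f^+)^{\otimes k}\big)\le C\min\Big\{1,\frac{\ln^2(2k)}{n^2}\Big\},$$
where $f^\pm$ range over $n$-DP functions. The lower bound also holds for each side separately, that is, for the distance from $f^{\otimes k}$ to $(f^-)^{\otimes k}$ or to $(f^+)^{\otimes k}$.

*Proof.* Define $g_i$ by $s_{g_i}=(s_{f_i^-}-\eta\beta)_+$, and put $G=\bigotimes_ig_i$. Then $\delta_{g_i}\le(1+\eta)\delta_{f_i^+}$. By (1), we also have $d(G,F^-)\le k\eta\beta/2$. The first bound in (a) now follows from (5). The second follows from (6), since $1+2\varepsilon\le1+e^\varepsilon$.

For the upper bound in (b), take $\beta=1/k$ and $\eta=(C_0\ln(2k)/n)^2$. If this value exceeds $1$, use $d\le1/2$ instead. The lower bound is proved in Appendix F. ∎

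**Remark 2.** Part (a) also covers very small $\delta>0$. Suppose that $\bigotimes_if_i$ is $(\varepsilon,\delta)$-DP, and take $\beta=\delta e^{-2\varepsilon}/k$. Then $O\big((\varepsilon+\ln(2k/\delta))/\sqrt\eta\big)$ constraints per mechanism certify
$$\big((1+\eta)\varepsilon,\;(1+2\eta)e^{\eta\varepsilon}\delta\big)\text{-DP}.$$
Each mechanism's constraints are chosen without reference to the other mechanisms.

### C. Example: Gaussian Mechanism

Let $G_\mu=f(\mathcal N(0,1),\mathcal N(\mu,1))$. Let $G_{\mu,q}$ be the symmetric trade-off function of its subsampled version at rate $q$, used for one step of noisy gradient descent in [5]. It is characterized by
$$\delta_{G_{\mu,q}}\big(\ln(1+q(e^t-1))\big)=q\,\delta_{G_\mu}(t),\qquad t\ge0.\tag{7}$$
We write $\ln^{(n)}$ for the $n$-fold iterated logarithm, and $\ln^*k$ for the least $n$ with $\ln^{(n)}k\le1$.

**Theorem 4.** Under Assumption 1, the following hold.

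(a) Let $\mu\to0$ and $k=K(G_\mu)$. For each fixed $n$,
$$K_n(G_\mu)\sim\frac k{\ln^{(n)}k}.$$

(b) In the same limit, $K_n(G_\mu)/k$ tends to $1$ if $n-\ln^*k\to+\infty$. It tends to $0$ if $n-\ln^*k\to-\infty$.

(c) Let $\mu>0$ and $n$ be fixed, let $q\to0$, and put $k=K(G_{\mu,q})$. Then
$$\ln\frac k{K_n(G_{\mu,q})}\sim4\mu^2\Big(\frac{\ln k}{4\mu^2}\Big)^{2^{-n}}.$$

The proof is in Appendix G. For the Gaussian mechanism, the step from one constraint to the two constraints of [1] reduces the loss factor from $\ln k$ to $\ln\ln k$.

## V. Concluding Remarks

Every fixed number of DP constraints loses a polynomial factor in the worst-case number of certified runs. Order $\ln k$ constraints are necessary and sufficient to keep a constant fraction of the runs. For the Gaussian mechanism, the threshold is $\ln^*k$.

Several questions remain. The constants in Theorem 2(a) depend on the budget, and we do not know the sharp dependence when $\delta_0$ decreases with $k$. The constant in Theorem 3(b) is not determined. That result concerns the distance $d$, and does not bound the vertical distance between trade-off functions plotted in [2]. Finally, the proof of Lemma 2 uses symmetry, and a version for one-directional guarantees would be useful.

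## Appendix

### A. Proofs of Lemmas 1 and 3

*Lemma 1.* Let $p,q$ be densities of $P,Q$. The law of $\Delta=(p-q)/(p+q)$ under $(P+Q)/2$ determines $f$ and is determined by it [17]. Exchanging $P$ and $Q$ changes the sign of $\Delta$, so this law is symmetric. The mixture with bias $X_f=|\Delta|$ has the same law of $\Delta$. Moreover,
$$\delta_f(\varepsilon)=\mathbb E\big(1+\Delta-e^\varepsilon(1-\Delta)\big)_+=\frac{1+e^\varepsilon}2\,\mathbb E(X_f-a)_+,$$
which is (2).

By Jensen's inequality, rounding can only increase $s_f$. It preserves the values of $s_f$ at the nodes.

Let $g=\max_jf_{\varepsilon_j,\delta_j}$, and let $g'$ be its rounding to the nodes $\tanh(\varepsilon_j/2)$. Then $g'\le g$, while $g'$ satisfies all the constraints that define $g$. Hence $g'=g$, and $X_g$ is supported on the nodes and $1$.

Conversely, a law supported on given nodes and $1$ is determined by the values of $s_f$ at the nodes. It therefore coincides with the law of the $n$-DP function defined by those values. ∎

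*Hellinger measure.* Let $\nu_f$ be the image of the measure with density $\sqrt{pq}$ under $L$. It is symmetric and has mass $\rho(f)=\mathbb E\sqrt{1-X_f^2}$. It satisfies
$$\nu_{f\otimes g}=\nu_f*\nu_g,\qquad\int\cosh(x/2)\,d\nu_f(x)\le1,\qquad \frac{V(f)}2\le1-\rho(f)\le V(f).$$
Since $\sqrt{pq}\,e^{-|L-u|/2}=\min\{e^{-u/2}p,\,e^{u/2}q\}$, we have
$$B_f(u):=\int e^{-|x-u|/2}\,d\nu_f(x)=e^{-|u|/2}\big(1-\delta_f(|u|)\big).\tag{8}$$

*Lemma 3.* Let $F=f^{\otimes k}$. The first claim follows from
$$\delta_F(\varepsilon_0)\le\delta_F(0)=\mathbb EX_F\le\sqrt{2(1-\rho(f)^k)}\le\sqrt{2kV(f)}.\tag{9}$$
By (8),
$$1-\delta_F(\varepsilon_0)\le e^{\varepsilon_0/2}\rho(f)^k\le e^{(\varepsilon_0-kV(f))/2},$$
which gives the second claim. ∎

### B. Proof of Theorem 2(a) and Remark 1

*1) The hyperbolic mechanism.* Let $0<b_0<b_1\le1$ and $\ell=\ln(b_1/b_0)$, and suppose that $0<v\le2\ell b_0^2$. Let $H(b_0,b_1,v)$ be the trade-off function whose bias has density $v/(\ell x^3)$ on $[b_0,b_1]$, with the remaining mass at $0$. Then $V(H)=v$ and
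$$s_H(a)=\frac v{2\ell}\Big(\frac1a-\frac2{b_1}+\frac a{b_1^2}\Big),\qquad a\in[b_0,b_1].$$

Suppose that $g\le H$ and that $s_g$ has at most $m$ affine pieces on $[b_0,b_1]$. Each piece lies above the corresponding chord of $s_H$. The chord of $1/a$ over $[u,ue^h]$ has integral $\sinh h$. The two affine terms in the parentheses have total integral at least $-2$. By convexity of $\sinh$ on $[0,\infty)$,
$$2\int_{b_0}^{b_1}s_g\ge\frac v\ell\Big(m\sinh\frac\ell m-2\Big).\tag{10}$$

*2) Reduction.* For $v\in(0,1]$, put $r=\ln(1/v)/(2n+1)$ and
$$\Gamma_n(v)=\frac{ve^r}{\min\{n,1+r\}}.$$
We prove two claims, with absolute constants.

- Every $f$ with $V(f)\le v$ has an $n$-certificate $g$ with $V(g)\le C\,\Gamma_n(v)$.
- Some $f$ with $V(f)=v$ has $V(g)\ge c\,\Gamma_n(v)$ for all of its $n$-certificates $g$.

Changing $v$ by a constant factor changes $\Gamma_n(v)$ by at most a constant factor, uniformly in $n$. The two claims and Lemma 3 therefore give $1+\kappa_n(k)\asymp1/\Gamma_n(1/k)$, which is part (a).

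*3) Achievability.* Let $R=e^{r+1}$ and $h=\frac12\min\{n,1+r\}$, and let $U$ be uniform on $[0,h]$. Round to the nodes $a_j=e^UR^{j-n-1}$ for $1\le j\le n$. Then $a_n<1$ and $a_1^2\le e^{-n}ve^r$.

For $x>0$, let $b(x)$ be the least point of $e^UR^{\mathbb Z}$ that is at least $x$. The rounding satisfies
$$\mathbb E[Y^2\mid X=x,U]\le a_1^2+x\,b(x).$$
The variable $\ln(b(x)/x)$ is uniform on a subset of $[0,\ln R)$ of measure $h$, so $\mathbb E_Ub(x)\le xR/h$. Hence some value of $U$ gives
$$V(g)\le ve^r\big(e^{-n}+e/h\big)\le(1+2e)\,\Gamma_n(v).$$

*4) Converse.* If $r<2$, take any $f$ with $V(f)=v$ and use $V(g)\ge v$. Now let $r\ge2$ and $t_j=e^{-jr}$. If $X_g>t_n$ almost surely, then $V(g)\ge t_n^2=ve^r$. We may therefore assume that $X_g$ takes at most $n-1$ values in $(t_n,1)$. We give two choices of $f$.

First take $f=H(t_n,1,v)$. Then (10), with $m=n$ and $\ell=nr$, gives
$$V(g)\ge\frac{v(\sinh r-2)}r\ge\frac{ve^r}{5r}.$$

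Next let $X_f$ have mass $v/(4nt_j^2)$ at $2t_j$ for $1\le j\le n$, and the rest at $0$. These $n$ masses total at most $1/4$. Also $V(f)=v$ and $s_f(t_j)\ge v/(4nt_j)$. One of the $n$ intervals $(t_j,t_{j-1})$ contains no value of $X_g$. By (4),
$$V(g)\ge\frac{(e^r-1)\,v}{4n}.$$
The better of the two choices proves the second claim. ∎

*5) Remark 1.* Here put $r=\ln(1/v)/(2n)$ and $t_j=e^{-jr}$, so that $t_n=\sqrt v$. Rounding to the nodes $0,t_{n-1},\dots,t_1$ gives
$$V(g)\le t_{n-1}\,\mathbb EX_f+e^rv\le2ve^r .$$
Conversely, if one constraint has $\varepsilon=0$, then $X_g$ takes at most $n-1$ values in $(0,1)$. For $r\ge2$, the second choice of $f$ above again gives $V(g)\ge(e^r-1)v/(4n)$. Lemma 3 completes the proof. ∎

### C. Limits of Long Compositions

We need a form of the classical limit theory for infinitely divisible experiments [23], and include a proof. Write $\Lambda[f](dx)=x^2\,\mathbb P(X_f\in dx)$, and let $\mathbf 1_0$ be the unit mass at $0$. For real $t$, define
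$$\omega_t(x)=\frac{1-\sqrt{1-x^2}\,\cos(2t\operatorname{artanh}x)}{x^2}.$$
This function extends continuously to $[0,1]$, and $\omega_t\ge1/2$. For a finite measure $\Lambda$ on $[0,1]$, put
$$D(\Lambda)=1-\frac{e^{\varepsilon_0/2}}{2\pi}\int_{\mathbb R}\frac{\cos(t\varepsilon_0)}{t^2+1/4}\,\exp\Big(-\int\omega_t\,d\Lambda\Big)\,dt .$$

**Lemma 4.**

(i) If $m_j\to\infty$ and $m_j\Lambda[f_j]\to\Lambda$ weakly, then $\delta_{f_j^{\otimes m_j}}(\varepsilon_0)\to D(\Lambda)$.

(ii) If $\Lambda\le\Lambda'$, then $D(\Lambda)\le D(\Lambda')$. For $\Lambda\ne0$, the function $\theta\mapsto D(\theta\Lambda)$ increases continuously and strictly from $0$ to $1$ on $[0,\infty)$. In particular, there is a unique $v_*>0$ with $D(v_*\mathbf 1_0)=\delta_0$.

(iii) Suppose that $V(h_j)\to0$ and $\Lambda[h_j]/V(h_j)\to\mathbf 1_0$. If $g_j\le h_j$ and $V(g_j)\sim V(h_j)$, then $K(g_j)\sim v_*/V(h_j)$.

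*Proof.* (i) The Fourier transform of $\nu_f$ is $1-\int\omega_t\,d\Lambda[f]$, and it has modulus at most $1$. For $f=f_j$, its $m_j$-th power tends to $\exp(-\int\omega_t\,d\Lambda)$. The Fourier transform of $e^{-|u|/2}$ is $1/(t^2+1/4)$. The claim follows from (8), Fourier inversion and dominated convergence.

(ii) Every $\Lambda$ arises as in (i), with $m_j=j$. Indeed, push $\Lambda$ forward by $x\mapsto\max\{x,j^{-1/4}\}$, divide by $jx^2$, and for large $j$ put the remaining probability at $0$. Compose the sequences obtained for $\Lambda$ and $\Lambda'-\Lambda$. The calculation in (i) gives the limit $D(\Lambda')$. Since composition can only increase the profile, $D(\Lambda)\le D(\Lambda')$.

The function $D(\theta\Lambda)$ is continuous for $\theta\ge0$ and analytic for $\theta>0$. It vanishes at $0$, and it tends to $1$ because $\omega_t\ge1/2$. A nonconstant monotone analytic function is strictly monotone.

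(iii) For any polynomial $\varphi$,
$$\int\varphi\,d\Lambda[f]=\int_0^1(a^2\varphi(a))''\,s_f(a)\,da .$$
We have $2\int|s_{g_j}-s_{h_j}|=V(g_j)-V(h_j)=o(V(h_j))$. Hence $\Lambda[g_j]/V(h_j)\to\mathbf 1_0$ as well. Apply (i) and (ii) with $m_j=\lfloor v/V(h_j)\rfloor$, for $v$ on either side of $v_*$. ∎

### D. Proof of Theorem 2(b)

*1) Achievability.* Fix $r'>r$ and $\theta\in(0,1)$. Put $\psi=\sinh r'/r'$ and $m=\lfloor\theta k/\psi\rfloor$. Suppose that, along a subsequence, $K(f_k)\ge k$ but $K_n(f_k)<m$.

By Lemma 3, the measures $\Lambda_k=k\Lambda[f_k]$ have bounded mass. Passing to a further subsequence, $\Lambda_k\to\Lambda$ weakly, and $D(\Lambda)\le\delta_0$.

Let $N=\lceil\sqrt{\ln k}\rceil$ and $b=1/(\sqrt k\ln k)$, and let $U$ be uniform on $[0,r']$. Take as nodes the multiples of $1/N$ in $[0,1)$, together with the points of $e^{U+r'\mathbb Z}$ in $[b,1)$. Their number is $(1+o(1))\ln k/(2r')$, which is at most $n$ for large $k$.

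Let $Y$ be the rounding of $X=X_{f_k}$, and let $g_k$ be the resulting certificate. If $a\le X\le a'$ are the adjacent nodes, the conditional excess $\mathbb E[Y^2\mid X,U]-X^2$ equals $(X-a)(a'-X)$. For large $k$ we bound it in three ranges.

- If $X\le e^{r'}b$, the excess is $O(b^2)=o(1/k)$.
- If $X\ge N^{-1/2}$, it is at most $N^{-2}\le X^2/N$.
- Otherwise both geometric neighbors of $X$ are nodes, and the average excess over $U$ is at most
$$\frac{X^2}{r'}\int_0^{r'}(1-e^{-t})(e^{r'-t}-1)\,dt=(\psi-1)X^2 .$$

Hence $U$ can be chosen so that
$$kV(g_k)\le\Lambda_k([0,1])+(\psi-1)\,\Lambda_k([0,N^{-1/2}])+o(1).\tag{11}$$

Pass to a subsequence with $k\Lambda[g_k]\to\Lambda'$. We have $|Y-X|\le1/N$, and $k\,\mathbb P(X\ge x)$ is bounded for each $x>0$. Testing against continuous functions that vanish near $0$ therefore shows that $\Lambda'=\Lambda$ on $(0,1]$. Then (11) gives $\Lambda'(\{0\})\le\psi\Lambda(\{0\})$, so $\Lambda'\le\psi\Lambda$. By Lemma 4,
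$$\delta_{g_k^{\otimes m}}(\varepsilon_0)\to D(\theta\Lambda'/\psi)\le D(\theta\Lambda)<\delta_0 .$$
The last inequality also holds when $\Lambda=0$, because $\delta_0>0$. This contradicts $K_n(f_k)<m$. Letting $\theta\uparrow1$ and $r'\downarrow r$ gives $\liminf\kappa_n(k)/k\ge r/\sinh r$.

*2) Converse.* Fix $0<v<v_*$. Let $b_1=1/\ln k$ and $f_k=H(k^{-1/2},b_1,v/k)$, so that $\ell\sim\frac12\ln k$. Then $k\Lambda[f_k]\to v\mathbf 1_0$, and $K(f_k)\ge k$ for large $k$.

Suppose that, along a subsequence, $f_k$ has an $n$-certificate $g_k$ with $K(g_k)\ge\theta k$, where $\theta>0$. By Lemma 3 we may assume that $k\Lambda[g_k]\to\Lambda'$. Then $D(\theta\Lambda')\le\delta_0$. With $Y=X_{g_k}$,
$$2k\int_0^{b_1}s_{g_k}=k\,\mathbb E\big[Y^2-(Y-b_1)_+^2\big]\le k\int\min\{1,2b_1/y\}\,\Lambda[g_k](dy).$$
Since $b_1\to0$, the upper limit of the right side is at most $\Lambda'(\{0\})$. By (10) with $n+1$ pieces, the lower limit of the left side is at least $v\sinh r/r$.

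Lemma 4(ii) now gives $\theta v\sinh r/r\le v_*$. Letting $v\uparrow v_*$ gives $\limsup\kappa_n(k)/k\le r/\sinh r$. ∎

### E. Proof of Proposition 1

Write $s=s_f$ and $\tau(a)=\mathbb P(X_f>a)$, so that $-\tau$ is the right derivative of $s$. Both $s+\beta$ and $\tau+\beta$ are monotone, with values in $[\beta,2]$. We can therefore split $[0,1]$ into $O(\ln(2/\beta))$ intervals such that, inside each, both functions vary by at most a factor of $2$.

Let $I$ be one of these intervals. Let $m$ and $m'$ be the infima of $s+\beta$ and $\tau+\beta$ on its interior. The function $s$ drops by at most $m$ on $I$, so
$$|I|\,m'\le\int_I(\tau+\beta)\le m+\beta\le2m .$$

Let $N=\lceil2/\sqrt\eta\rceil$. The oscillation of $\tau$ inside $I$ is at most $m'$. So $I$ splits into at most $2N$ cells, each of length at most $|I|/N$, inside each of which $\tau$ varies by at most $m'/N$. On a cell, the chord of $s$ exceeds the right tangent at the left endpoint by at most
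$$|I|\,m'/N^2\le\frac\eta2\,(s+\beta).$$

Let $s_{f^-}$ consist of the chords, and let $s_{f^+}$ be the maximum of $0$ and all the tangents. Both are convex, nonincreasing and $1$-Lipschitz, and both vanish at $1$. Each has $O(N\ln(2/\beta))$ pieces. By Lemma 1, they define $n$-DP functions with $f^-\le f\le f^+$. Finally,
$$s_{f^-}-s_{f^+}\le\frac\eta2\,(s_{f^-}+\beta).$$
Since $\eta\le1$, this gives $s_{f^-}+\beta\le(1+\eta)(s_{f^+}+\beta)$. ∎

### F. Proof of the Lower Bound in Theorem 3(b)

Let $b_0=1/(4\sqrt k)$, $v=1/(16k)$ and $f=H(b_0,1/2,v)$. Here $\ell=\frac12\ln(4k)$. Let $g$ be an $n$-DP function with $g\le f$ or $g\ge f$. Put $F=f^{\otimes k}$ and $G=g^{\otimes k}$. Below, $c$ denotes positive absolute constants.

If $\rho(g)^k\le1/2$, then $\delta_G(0)\ge1/2$ by (8), while $\delta_F(0)\le8^{-1/2}$ by (9). In that case $d(F,G)\ge c$, and we are done.

Otherwise, since $\rho(f)^k\ge15/16$, each measure $\nu_i=\nu_g^{*(i-1)}*\nu_f^{*(k-i)}$ has mass at least $1/2$. Since $\int\cosh(x/2)\,d\nu_i\le1$, it follows that $\nu_i([-5,5])\ge1/4$. Telescoping gives
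$$B_F-B_G=\sum_{i=1}^k(B_f-B_g)*\nu_i .$$
The function $B_f-B_g$ has constant sign, so the terms cannot cancel. Therefore
$$\int_{-7}^7|B_F-B_G|\ge\frac k4\int_{-2}^2|B_f-B_g| .$$

By (2) and (8), $|B_f-B_g|(u)=\cosh(u/2)\,|s_f-s_g|(\tanh(|u|/2))$. The same identity holds for $F$ and $G$. Hence
$$d(F,G)\ge c\,k\int_{b_0}^{1/2}|s_f-s_g| .$$

Split $[b_0,1/2]$ into $M=\max\{2n,\lceil\ell\rceil\}$ intervals of the form $[u,ue^h]$, where $h=\ell/M\le1$. The function $s_g$ is affine on at least $M/2$ of them. Such an interval has length at least $uh$, and on it $(s_f-s_g)''\ge v/(\ell e^3u^3)$.

A function with second derivative at least $A$ on an interval of length $l$ has $L^1$ norm at least $Al^3/54$. To see this, integrate its second difference with step $l/3$ over the first third of the interval. Each of the $M/2$ intervals thus contributes at least $c\,vh^3/\ell$, and
$$d(F,G)\ge c\,kvh^2\ge c\min\{1,\ell^2/n^2\}.$$
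This proves the bound for each side. The two-sided bound follows because $(f^-)^{\otimes k}\le F\le(f^+)^{\otimes k}$. ∎

### G. Proof of Theorem 4

For an $n$-certificate $g$, list the values of $X_g$ as $a_1\le\dots\le a_{n+1}=1$, padding with ones if necessary. Since $X_g\ge a_1$, and by (4),
$$a_1^2\le V(g),\qquad a_{j+1}\le a+\frac{V(g)}{s_f(a)}\quad\text{whenever }a\ge a_j\text{ and }s_f(a)>0.\tag{12}$$

*1) Gaussian tails.* Let $f=G_\mu$ and $u=\mu/2\le1$. Then $X_f=\tanh(u|Z+u|)$, with $Z$ standard normal. Thus $V(f)\sim u^2$ and $\Lambda[f]/u^2\to\mathbf 1_0$. Lemma 4(iii) gives $k\sim v_*/u^2$. We may therefore replace $k$ by $u^{-2}$ inside $\ln^{(n)}$ and $\ln^*$.

Since $X_f\le u(|Z|+u)$, we have
$$s_f(uz)\le u\,e^{-(z-u)^2/2}\le u\,e^{1-z^2/2},\qquad1\le z\le1/u.\tag{13}$$
In the other direction, $s_f(uz)\ge u\,\mathbb P(X_f>u(z+1))$. By the normal tail asymptotics, for every $c'>1$ there is a $z_0$ such that
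$$s_f(uz)\ge u\,e^{-c'z^2/2},\qquad z_0\le z\le u^{-1/2}.\tag{14}$$

*2) Achievability in (a).* Fix $c>1$. Let $L_1=\ln^{(n)}u^{-2}$ and $L_{j+1}=e^{L_j}$. Round to the nodes $a_j=u\sqrt{cL_j}$ for $1\le j\le n$. By (13),
$$a_{j+1}s_f(a_j)\le u^2\sqrt c\;e^{1-(c-1)L_j/2}=o(u^2).$$
Thus $V(g)\sim a_1^2$ by (3) and (12). Apply Lemma 4(iii), with $h$ the randomized response of bias $a_1$. It gives $K(g)\sim k/(cL_1)$. Now let $c\downarrow1$.

*3) Achievability in (b).* Let the integer $M$ tend to infinity slowly enough that $uM\to0$ and $M^2=o(n-\ln^*k)$. Put $L_1=M^2/2$ and $L_{j+1}=e^{L_j}$. Use the nodes $ui/M$ for $0\le i\le M^2$, together with those points $u\sqrt{2L_j}$ that are below $1$. There are at most $M^2+\ln^*k+O(1)\le n$ nodes.

On $[0,uM]$, rounding adds at most $(u/M)^2$ to the second moment. On the remaining cells we use (13). This gives
$$V(g)-V(f)\le u^2\Big(M^{-2}+2\sqrt2\,e\sum_je^{-L_j/2}\Big)=o(u^2).$$
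Lemma 4(iii), with $h=f$, gives $K(g)\sim k$.

*4) Converse in (a) and (b).* Fix $c>1$, and let $Q\ge2$ be a large constant depending only on $c$. Given an $n$-certificate $g$, define
$$T=V(g)/u^2,\qquad y_1=\max\{Q,\;a_1^2/u^2,\;\sqrt T\},\qquad y_{j+1}=e^{cy_j}.$$
Suppose that $y_{n+1}<u^{-2}$. Then $y_j\le2\ln(1/u)\le1/u$ for all $j\le n$. If $a_j\le u\sqrt{y_j}$, then (12) and (14), with $c'=(1+c)/2$, give
$$a_{j+1}/u\le\sqrt{y_j}+y_j^2\,e^{c'y_j/2}\le\sqrt{y_{j+1}} .$$
By induction $a_{n+1}<1$, which is false. Hence $y_{n+1}\ge u^{-2}$.

Since $y_j\ge2$, we have $c^2y_{j+1}\le e^{c^2y_j}$. Writing $\exp^{(n)}$ for the iterated exponential, we conclude that
$$u^{-2}\le\exp^{(n)}(c^2y_1).\tag{15}$$

For (a), let $n$ be fixed and $L_1=\ln^{(n)}u^{-2}$. Then $y_1\ge L_1/c^2$, which leaves two cases for small $u$.

- If $\sqrt T\ge L_1/c^2$, Lemma 3 gives $K(g)=O(k/L_1^2)$.
- Otherwise $X_g\ge a_1\ge u\sqrt{L_1}/c$. Then $g$ lies below randomized response with this last bias, and Lemma 4(iii) gives $K(g)\le(1+o(1))\,c^2k/L_1$.

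Letting $c\downarrow1$ proves (a).

For (b), suppose that $\ln^*k-n\to\infty$. Then (15) forces $y_1\to\infty$, uniformly over certificates. Since $a_1^2/u^2\le T$, also $T\to\infty$. Lemma 3 gives $K_n(G_\mu)=o(k)$.

*5) Proof of (c).* Let $f=G_{\mu,q}$ and $A=2\mu^2$. By (2) and (7),
$$\tfrac12\,\delta_{G_\mu}\big(\ln(1+4z)\big)\le\frac{s_f(qz)}q\le\delta_{G_\mu}\big(\ln(1+2z)\big).$$
The left inequality holds for $qz\le1/2$, and the right one for $qz\le1$.

The Gaussian profile satisfies $\ln\delta_{G_\mu}(t)\sim-t^2/A$ as $t\to\infty$. It follows that $V(f)=\Theta(q^2)$, and hence $k=\Theta(q^{-2})$. It also follows that
$$s_f(qe^{Ay})=q\,e^{-(1+o(1))Ay^2}\qquad\text{as }y\to\infty\text{ with }qe^{Ay}\le1/2 .$$

Put $y_*=(\ln(1/q)/A)^{2^{-n}}$. For a constant $c>0$, let
$$b_j=q\exp\big(Ac\,y_*^{2^{j-1}}\big),\qquad 1\le j\le n+1.$$
Then $b_n\to0$ and $b_{n+1}=q^{1-c}$. For $j\le n$,
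$$s_f(b_j)=q\exp\big(-(c^2+o(1))Ay_*^{2^j}\big).$$

If $c>1$, round to the nodes $b_1,\dots,b_n$. Each term of the sum in (3) is $o(q^2)$, so $V(g)\le(1+o(1))\,b_1^2$.

If $c<1$, suppose that some $n$-certificate has $V(g)\le b_1^2$. Then $a_1\le b_1$. Whenever $a_j\le b_j$, (12) gives
$$a_{j+1}\le q\exp\big((c^2+o(1))Ay_*^{2^j}\big)\le b_{j+1}$$
for small $q$. By induction $1=a_{n+1}\le q^{1-c}$, which is false.

Letting $c\to1$ from both sides shows that $\inf_gV(g)=q^2e^{(2+o(1))Ay_*}$. By Lemma 3, $\ln(k/K_n(f))\sim2Ay_*$, which is the claim. ∎
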